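# Sharp Limits of Adaptive Block Weighting in Strip-Plot Designs under Additivity

Claude

*Autonomous unpublished manuscript*

*Abstract*: The usual randomization-based estimator of a treatment contrast in a strip-plot design weights all $B$ blocks equally. If treatment effects are additive and the blocks differ in precision, inverse-variance weights would do better, but they are unknown. We determine how much of this gain any estimator can recover as $B\to\infty$, for a contrast belonging to a main effect or interaction with $d$ degrees of freedom. Under strict additivity, when no block dominates the weighted mean, the minimax price of not knowing the weights is a factor of exactly $\{d/(d-2)\}^2$ in asymptotic variance if $d\ge3$, and is infinite if $d\le2$. When one knows only that $k=o(B)$ unidentified blocks are precise, we find the minimax error under strict additivity, with its exact constant, whenever uniformly consistent estimation is possible. Under between-block additivity alone, the price is infinite for every $d$, and the critical fraction of precise blocks for achieving even bounded error is $(PQ-2)/(2PQ-2)$, where $P\times Q$ is the block size.

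*Key words*: Between-block additivity; Hardy's inequality; inverse-variance weighting; minimaxity; strict additivity.

*Mathematics Subject Classification*: 62K15, 62C20.

**1. Introduction**

The blocks of a strip-plot experiment are often of unequal quality. One field may be nearly uniform while another has strong gradients along its rows and columns. Alquallaf, Huda and Mukerjee (2018), hereafter AHM, developed randomization-based inference for such designs. They estimate a contrast by the plain average of the block-level estimates. Their variance estimator is unbiased under between-block additivity, which is weaker than Neymannian strict additivity. Under either condition, however, all blocks estimate the same quantity, so the plain average can be arbitrarily less efficient than the inverse-variance weighted mean. The difficulty is that each treatment combination appears only once in a block, and the block variances are unknown.

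This paper finds how far the plain average can be improved, allowing all estimators and using only the randomization. Section 2 gives the setup. In Section 3 we first assume strict additivity and consider a factorial effect with $d$ degrees of freedom. For $d\ge3$, and when no block dominates, we construct an estimator whose error is asymptotically $d/(d-2)$ times that of the ideal weighted mean. We prove that this factor is minimax, and that no finite factor is attainable for $d\le2$. We then obtain exact asymptotic minimax constants when a vanishing fraction of the blocks is precise. Finally, we show that these guarantees are impossible under between-block additivity, and find the sharp threshold that replaces them. Thus the two additivity conditions, which serve equally well for unbiased variance estimation in AHM, lead to very different limits for point estimation. Section 4 gives a numerical illustration, and the theorems are proved in the appendix.

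As for earlier work, design-based research since AHM has refined variance estimation (Mukerjee and Dasgupta, 2019; Harshaw, Middleton and Sävje, 2021; Bai et al., 2026; Tian et al., 2026) and has studied minimax estimation with bounded outcomes (Hull, 2026; Sudijono, Dobriban and Tchetgen Tchetgen, 2026). Closer to our question is the model-based problem of a common mean with unknown unequal variances, studied by Neyman and Scott (1948) and Chierichetti et al. (2014). For isotropic normal errors, Compton and Valiant (2024) came within logarithmic factors of the known-variance error, the smallest variance being omitted, already in dimension two. The formulation with $k$ precise observations is due to Liang and Yuan (2020); see also Pensia, Jog and Loh (2022), Devroye et al. (2023), Diakonikolas et al. (2025) and Han, Shetty and Shkrob (2026). These recent papers obtain rates for normal, or symmetric unimodal, errors. Randomization errors are discrete and need be neither symmetric nor unimodal, and our results give exact constants.

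We borrow several ideas. Our least favorable distributions minimize Fisher information, following Huber (1964) and Collins (1982), and the case $d=1$ of Theorem 3(a) is essentially an application of Huber's theory. The exceptional role of dimensions one and two recalls Brown (1971). Solving an estimating equation along decreasing scales is the graduated non-convexity device of Blake and Zisserman (1987). The proof of Theorem 4 draws on complete mixability (Wang and Wang, 2011) and list decoding (Charikar, Steinhardt and Valiant, 2017).

**2. Preliminaries**

Factors $F$ and $G$ have fixed numbers of levels $P,Q\ge2$, and each of $B\ge2$ blocks is a $P\times Q$ array of units. Let $Y_b(rc;pq)$ be the potential outcome of the unit in row $r$ and column $c$ of block $b$ under treatment combination $pq$. We call the collection of these real numbers a *table*. In block $b$, level $p$ of $F$ goes to row $\sigma_b(p)$ and level $q$ of $G$ goes to column $\pi_b(q)$, the $2B$ permutations being independent and uniform. One observes the permutations and $Y_b^{\rm obs}(pq)=Y_b(\sigma_b(p)\pi_b(q);pq)$.

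Regard $P\times Q$ arrays as vectors, with Euclidean norm $|\cdot|$. Let $\bar Y_b(pq)$ be the mean of $Y_b(rc;pq)$ over block $b$. For an array $l$ with sum zero and $|l|=1$, put
$$\bar\tau_b=l'\bar Y_b,\qquad \bar\tau=\sum_b\bar\tau_b/B,\qquad \hat\tau_b=l'Y_b^{\rm obs},\qquad v_b={\rm var}(\hat\tau_b).$$
Then $E(\hat\tau_b)=\bar\tau_b$, and the AHM estimator $\hat\tau=\sum_b\hat\tau_b/B$ has variance $\sum_bv_b/B^2$.

*Strict additivity* means that each difference $Y_b(rc;p_1q_1)-Y_b(rc;p_2q_2)$ is free of $b,r,c$. *Between-block additivity* means that each $\bar Y_b(p_1q_1)-\bar Y_b(p_2q_2)$ is free of $b$. Under either, $\bar\tau_b=\bar\tau$ for all $b$. If all $v_b>0$, the ideal weighted mean
$$\hat\tau_{\rm id}=\mathcal I^{-1}\sum_b\hat\tau_b/v_b,\qquad \mathcal I=\sum_b1/v_b,$$
is then unbiased with variance $1/\mathcal I$.

Let $\mathcal L$ be the space of contrasts of main effect $F$, main effect $G$ or interaction $F\times G$. Its dimension $d$ is $P-1$, $Q-1$ or $(P-1)(Q-1)$, respectively. Except in Theorem 4, we assume that $l\in\mathcal L$. Let $\Pi$ be the orthogonal projector on $\mathcal L$, let $I$ be the identity on $\mathcal L$, and put $Z_b=\Pi Y_b^{\rm obs}/\sqrt d$, so that $\hat\tau_b=\sqrt d\,l'Z_b$.

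**Proposition 1**. *Under strict additivity, $Z_b=\theta+\varepsilon_b$, where $\theta\in\mathcal L$ is nonrandom, $\bar\tau=\sqrt d\,l'\theta$, and the $\varepsilon_b$ are independent with*
$$E(\varepsilon_b)=0,\qquad E(\varepsilon_b\varepsilon_b')=(v_b/d)I,\qquad |\varepsilon_b|^2=v_b. \tag{1}$$

*Proof.* Write $Y_b(rc;pq)=\alpha(pq)+y_b(r,c)$ and take $\theta=\Pi\alpha/\sqrt d$. Since $\Pi$ commutes with row and column permutations, $\varepsilon_b$ is the array $\Pi y_b/\sqrt d$ with its rows and columns randomly permuted. It therefore has mean zero and constant norm. Under strict additivity, Theorem 1 of AHM states that ${\rm cov}(Y_b^{\rm obs})$ is a linear combination of the projectors on the three factorial spaces, the coefficients being the row, column and row-by-column mean squares. Hence ${\rm cov}(\varepsilon_b)$ is a multiple of $I$. The multiple is $v_b/d$ because $\hat\tau_b=\sqrt d\,l'Z_b$, and taking the trace gives the norm. □

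We consider two classes of tables:

(i) $\mathcal D(\omega)$, in which all $v_b>0$ and no ideal weight $1/(v_b\mathcal I)$ exceeds $\omega$;

(ii) $\mathcal E(k)$, in which at least $k\ge1$ blocks are *precise*, that is, have $v_b\le1$.

For a class $\mathcal C$ and a tolerance $t$, which may depend on the table, define
$$R_{\rm str}(\mathcal C,t)=\inf_T\ \sup\ {\rm pr}(|T-\bar\tau|>t).$$
The supremum is over the strictly additive tables in $\mathcal C$. The infimum is over all estimators based on the permutations and observed outcomes, including biased and randomized ones. Define $R_{\rm bb}$ likewise with between-block additivity, and let $\Phi$ be the standard normal distribution function.

**3. Main results**

*3.1 An adaptively weighted estimator*

Given a smooth map $\psi:\mathcal L\to\mathcal L$, consider the following iteration. Let $\bar Z=\sum_bZ_b/B$ and $D=\max_b|Z_b-\bar Z|$. Start with $\vartheta=\bar Z$, which corresponds to the AHM estimator, and with $s$ the smallest power of 2 that is at least $1+BD$. The *step at scale $s$* is
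$$\hat A=\sum_b({\rm div}\,\psi)\Big(\frac{Z_b-\vartheta}{s}\Big),\qquad \vartheta\leftarrow\vartheta+\frac{ds}{\hat A}\sum_b\psi\Big(\frac{Z_b-\vartheta}{s}\Big). \tag{2}$$
After each step, either stop and report $\sqrt d\,l'\vartheta$, or halve $s$ and continue. If a step is undefined or the iteration never stops, the estimator is defined to be $\hat\tau$.

Let $T_K$ be the estimator obtained with $\psi(x)=x/(1+|x|^2)$, stopping after the first step with $\hat A<K$. For $d\ge3$, put $\hat v=d^2s^2/\{(d-2)\hat A\}$, using the values from that step.

**Theorem 1**. *Let $d\ge3$, $K\to\infty$ and $K\omega\to0$. Along any sequence of strictly additive tables in $\mathcal D(\omega)$,*
$$T_K-\bar\tau=\frac d{d-2}(\hat\tau_{\rm id}-\bar\tau)+o_p(\mathcal I^{-1/2}).$$
*Moreover, $\mathcal I^{1/2}(T_K-\bar\tau)\to N\{0,d^2/(d-2)^2\}$ in distribution, and $\mathcal I\hat v\to d^2/(d-2)^2$ in probability.*

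Under these conditions, the interval $T_K\mp z\hat v^{1/2}$ therefore has limiting coverage $1-2\Phi(-z)$.

*3.2 Exact price of unknown weights*

The factor $d/(d-2)$ cannot be reduced by any other method. Write $x_+=\max(x,0)$.

**Theorem 2**. *For every $d\ge1$ and $z>0$,*
$$\lim_{\omega\downarrow0}\ \liminf_{B\to\infty}R_{\rm str}\{\mathcal D(\omega),z\mathcal I^{-1/2}\}=2\Phi\{-z(1-2/d)_+\},$$
*and the same holds with $\limsup$ in place of $\liminf$.*

For $d\le2$ the right side is 1 for every $z$. For $d\ge3$ the constant comes from the sharp constant in Hardy's inequality $\int|\nabla u|^2\ge\frac14(d-2)^2\int u^2/|x|^2$. If $u^2$ is the density of the $\varepsilon_b$, the integral on the left measures Fisher information, while that on the right measures the ideal precision.

*3.3 A small number of precise blocks*

Even for $d\le2$, a few precise blocks can protect against arbitrary noise in the others. The next result says exactly how well. For $d\ge3$, let $j_d$ be the first positive zero of the Bessel function $J_{d/2-2}$; thus $j_3=\pi/2$. Define
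$$N=\begin{cases}k^2/B,&d=1,\\ 4k/\log(B/k),&d=2,\\ 4j_d^2k/d^2,&d\ge3.\end{cases} \tag{3}$$

**Theorem 3**. *Let $B\to\infty$ and $k/B\to0$.*

(a) *If $N\to\infty$, then $R_{\rm str}\{\mathcal E(k),zN^{-1/2}\}\to2\Phi(-z)$ for every $z>0$.*

(b) *If $N\to0$, which requires $d\le2$, then $R_{\rm str}\{\mathcal E(k),t_B\}\to1$ for every sequence of positive numbers $t_B$.*

Thus $N$ acts as an effective number of precise blocks. For $k=o(B)$, uniformly consistent estimation is possible if and only if $N\to\infty$. Indeed, if $N$ stays bounded along a subsequence, one can increase $k$, which shrinks the class, so that $N\to\infty$ arbitrarily slowly, and then apply (a). The requirement is $k/\sqrt B\to\infty$ for $d=1$, $k/\log B\to\infty$ for $d=2$, and $k\to\infty$ for $d\ge3$.

*3.4 Between-block additivity*

Under the milder condition, the degrees of freedom play no role.

**Theorem 4**. *Let $l$ be any normalized contrast, and let $B\to\infty$ and $k/B\to\eta\in[0,1)$. Put $\kappa=(PQ-2+2\eta)/(PQ\eta)$, with $\kappa=\infty$ if $\eta=0$.*

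(a) *If $\kappa$ is not an integer, then $R_{\rm bb}\{\mathcal E(k),t\}\to1-1/\lfloor\kappa\rfloor$ for every fixed $t\ge3(P!Q!)^{1/2}$. The limit is 1 if $\eta=0$.*

(b) *There is a $t>0$ such that $\liminf R_{\rm bb}\{\mathcal E(k),t\}\ge1/2$.*

(c) *$R_{\rm bb}\{\mathcal D(\omega),z\mathcal I^{-1/2}\}\to1$ for all fixed $\omega,z>0$.*

Now $\kappa<2$ exactly when $\eta$ exceeds
$$\eta^*=(PQ-2)/(2PQ-2).$$
By (a), bounded error can be guaranteed with probability tending to one when $\eta>\eta^*$, but not when $\eta<\eta^*$. By (b), uniform consistency is impossible for every $\eta<1$.

**4. Numerical illustration**

Table 1 evaluates the formulas for some small designs.

Table 1. *Minimax variance factor under strict additivity, and critical fraction under between-block additivity*

| $P\times Q$ | $F$ | $G$ | $F\times G$ | $\eta^*$ |
|---|---|---|---|---|
| $2\times2$ | $\infty$ | $\infty$ | $\infty$ | 1/3 |
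| $2\times3$ | $\infty$ | $\infty$ | $\infty$ | 2/5 |
| $3\times3$ | $\infty$ | $\infty$ | 4 | 7/16 |
| $3\times4$ | $\infty$ | 9 | 9/4 | 5/11 |
| $4\times4$ | 9 | 9 | 81/49 | 7/15 |

Consider an interaction contrast in a strictly additive $3\times3$ experiment, with $v_b=1$ in half the blocks and $v_b=100$ in the rest. The variance of $\hat\tau$ is $50.5/B$, while the asymptotic variance of $T_K$ is $7.92/B$. With equal $v_b$, on the other hand, the asymptotic variance of $T_K$ is four times that of $\hat\tau$. By Theorem 2, every estimator loses this factor relative to $\hat\tau_{\rm id}$ on some tables. These comparisons concern limiting distributions, not finite-sample mean squared errors.

The infinite entries are caused by the strip-plot restriction. If the $PQ$ combinations were completely randomized within each block, (1) would hold on the whole contrast space, and our proofs would apply with $d=PQ-1\ge3$. For the $2\times3$ blocks used in the simulations of AHM, the factor would then be $25/9$.

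**Appendix**

Below, $r=|x|$ for $x\in\mathcal L$, $r_b=v_b^{1/2}$, $\Delta$ is the Laplacian, and $\partial^j$ denotes the array of derivatives of order $j$. Positive constants $c,C$ may depend on $P$, $Q$ and fixed auxiliary choices, but not on $B$, $k$ or the table. We repeatedly use the following consequence of Lindeberg's theorem. If independent centered summands are uniformly $o(1)$ and have total variance at most $\sigma^2$, then every subsequential limit of their sum is centered normal with variance at most $\sigma^2$.

The first lemma controls iteration (2) at all scales simultaneously. Let $\psi(x)=g(r)x$ be twice continuously differentiable. Suppose that, for some function $w\ge1$,
$$|w'(r)|\le\frac{C_0}{1+r},\qquad |\partial^j\psi(x)|\le\frac{C_0}{(1+r)^{j+1}w(r)}\quad(j=0,1,2). \tag{A.1}$$
Put
$$W(r)=\frac1{(1+r)^2w(r)^2}+\frac1{(1+r)^3w(r)},\quad S(s)=\sum_b\psi(\varepsilon_b/s),\quad A(s)=\sum_b({\rm div}\,\psi)(\varepsilon_b/s).$$
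By (1), $A(s)$ is nonrandom.

**Lemma A.1**. *Assume* (1) *and* (A.1). *Let $s_0$ be an integer power of 2 such that*
$$A(s)\ge K_0\quad\text{and}\quad C_0A(s)\ge\sum_bW(r_b/s)\qquad\text{for all }s\ge s_0. \tag{A.2}$$
*Put $\delta=K_0^{-1/3}$, with $K_0$ sufficiently large. Outside an event of probability $O(\delta)$, we have $\max_br_b\le2D$, and every step at a scale $s\ge s_0$ has $\hat A=A(s)\{1+O(\delta)\}$ and output*
$$\vartheta=\theta+s\{dS(s)/A(s)+O(\delta^2)\}. \tag{A.3}$$
*All constants depend only on $d$ and $C_0$.*

*Proof.* Let $\Xi(x)=\partial\psi(x)-d^{-1}({\rm div}\,\psi)(x)I$. This is a radial multiple of $xx'-r^2I/d$. By (1), both $\psi(\varepsilon_b/s)$ and $\Xi(\varepsilon_b/s)$ have mean zero. Since $\psi$ and $\Xi$ vanish at the origin, (A.1) gives
$$|\psi(x)|^2+|\Xi(x)|^2\le Cf(r),\qquad f(r)=r^2(1+r)^{-4}w(r)^{-2}.$$
For $r'\ge r$, we have $w(r)\le w(r')[1+C_0\log\{(1+r')/(1+r)\}]$. Summing separately over $2^ir\le1$ and $2^ir>1$, we obtain
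$$\sum_{i\ge0}f(2^ir)\le C(1+r)^{-2}w(r)^{-2}\le CW(r).$$
Put $s_i=2^is_0$ and $f_i=\sum_bf(r_b/s_i)$. The last display and (A.2) give $A(s_i)\ge c(K_0+f_0+\dots+f_i)$. By Chebyshev's inequality, the bounds
$$|S(s_i)|+\Big|\sum_b\Xi(\varepsilon_b/s_i)\Big|\le\delta A(s_i)\qquad(i\ge0) \tag{A.4}$$
all hold except with probability at most
$$\frac C{\delta^2}\sum_{i\ge0}\frac{f_i}{(K_0+f_0+\dots+f_i)^2}\le\frac C{\delta^2K_0}=C\delta.$$

Next, $E|\bar Z-\theta|^2\le\max_br_b^2/B$. So $|\bar Z-\theta|\le\max_br_b/2$ except with probability at most $4/B$, which is $O(\delta)$ because $K_0\le A(s_0)\le CB$. Since $\max_br_b\le D+|\bar Z-\theta|$, we then have $\max_br_b\le2D$ and $|\bar Z-\theta|\le D$. Thus $h=(\vartheta-\theta)/s$ initially satisfies $|h|\le1/B\le\delta$.

Suppose that a step at scale $s\ge s_0$ begins with $|h|\le4d\delta$. By (A.1), $|\partial^2\psi(y)|\le CW(|x|)$ whenever $|y-x|\le1$. Taylor's theorem, (A.2) and (A.4) give
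$$\sum_b\psi(\varepsilon_b/s-h)=S(s)-A(s)h/d+O\{\delta^2A(s)\},\qquad \hat A=A(s)\{1+O(\delta)\}.$$
Substitution in (2) yields (A.3), so the new error is at most $2d\delta s$. After $s$ is halved, $|h|\le4d\delta$ again, and induction completes the proof. □

**Proof of Theorem 1**. Here (A.1) holds with $w=1$, and ${\rm div}\,\psi=\{d+(d-2)r^2\}/(1+r^2)^2$. Let $\Gamma(s)=\sum_bs^2/(s^2+v_b)$. Since $1/v_b\le\omega\mathcal I$,
$$\Gamma(s)\le A(s)\le d\,\Gamma(s),\qquad \frac{s^2\mathcal I}{1+\omega s^2\mathcal I}\le\Gamma(s)\le s^2\mathcal I. \tag{A.5}$$
Let $s_0$ be the largest integer power of 2 with $s_0^2\mathcal I\le K/(2d)$. Eventually (A.2) holds with $K_0=K/(16d)$.

On the event in Lemma A.1, the initial scale is at least $\max_br_b\ge(\omega\mathcal I)^{-1/2}\ge s_0$. Since $A(s_0)\le K/2$, the iteration stops at some $s\ge s_0$. At that scale $A(s)\le2K$, so (A.5) gives $s^2\mathcal I\le4K$. The stopping scale is therefore one of a bounded number of nonrandom values.

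For each of these values, $\max_bs^2/v_b\le4K\omega\to0$. Hence
$$A(s)=(d-2)s^2\mathcal I\{1+o(1)\},\qquad \frac{S(s)}s=\sum_b\frac{\varepsilon_b}{s^2+v_b}=\sum_b\frac{\varepsilon_b}{v_b}+o_p(\mathcal I^{1/2}),$$
because the last remainder has mean square at most $(4K\omega)^2\mathcal I$. The remainder in (A.3) is $O(sK^{-2/3})=O(K^{-1/6}\mathcal I^{-1/2})$. This proves the expansion of $T_K$ and the assertion about $\hat v$. Finally, $\mathcal I^{1/2}(\hat\tau_{\rm id}-\bar\tau)$ has variance 1 and independent centered summands bounded by $(d\omega)^{1/2}$, so it is asymptotically standard normal. □

For the lower bounds under strict additivity, we use random tables
$$Y_b(rc;pq)=\sqrt d\,\{\theta(pq)+e_b(r,c)\},\qquad \theta,e_b\in\mathcal L.$$
The $e_b$ are independent, with laws invariant under row and column permutations. Then $v_b=|e_b|^2$. Also, $\varepsilon_b$ has the law of $e_b$ and is independent of the permutations, so every estimator is a randomized function of $Z_1,\dots,Z_B$. Let ${\rm TV}(h)$ be the total variation distance between the laws of $(Z_1,\dots,Z_B)$ at $\theta=0$ and at $\theta=h$.

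Call a block *diffuse* if $e_b\sim N(0,L^2I)$. For each $B$ we choose $L$ last. We take it so large that the diffuse blocks add at most $1/B$ to ${\rm TV}(h)$, and that all of them have $v_b>1$ with probability at least $1-1/B$.

**Lemma A.2**. *Let $\mathcal C$ be defined by conditions on $v_1,\dots,v_B$, and let the random table lie in $\mathcal C$ with probability $1-o(1)$.*

(a) *If $\sqrt d\,l'h>2t$, then $R_{\rm str}(\mathcal C,t)\ge1-{\rm TV}(h)-o(1)$.*

(b) *For each $B$, let $u>0$ be radial, with $\log u$ Lipschitz uniformly in $B$, and with $n=\int u^2\le B$ an integer. Let $n$ of the $e_b$ have density $u^2/n$, the other blocks being diffuse. If $t\to0$ and $\limsup\,(2t/d)(\int|\nabla u|^2)^{1/2}\le a$, then $\liminf R_{\rm str}(\mathcal C,t)\ge2\Phi(-a)$.*

*Proof.* (a) Take $\theta=ih$ for $i=1,\dots,M$, and put $x_i=(i+\frac12)\sqrt d\,l'h$. By translation invariance,
$${\rm pr}_i(T>x_i)+{\rm pr}_{i+1}(T\le x_i)\ge1-{\rm TV}(h).$$
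At $\theta=ih$, the disjoint events $T>x_i$ and $T\le x_{i-1}$ both imply $|T-\bar\tau|>t$. So the average error probability is at least $(1-1/M)\{1-{\rm TV}(h)\}$. Subtract the probability of falling outside $\mathcal C$ and let $M\to\infty$.

(b) Take $h=2t(1+1/B)l/\sqrt d$. For the $n$ non-diffuse blocks put $X_b=u(\varepsilon_b-h)/u(\varepsilon_b)-1$. These variables are uniformly $o(1)$, and $E(1+X_b)^2=1$ gives $E(X_b)=-E(X_b^2)/2$. By the Cauchy–Schwarz inequality and radial symmetry,
$$nE(X_b^2)=\int\{u(x-h)-u(x)\}^2dx\le\int(h'\nabla u)^2=\frac{|h|^2}d\int|\nabla u|^2.$$
Pass to a subsequence on which the left side tends to $a_0^2$, with $0\le a_0\le a$. Then $\sum X_b\to N(-a_0^2/2,a_0^2)$ in distribution and $\sum X_b^2\to a_0^2$ in probability. Hence the log likelihood ratio $\ell=2\sum\log(1+X_b)$ tends to $N(-2a_0^2,4a_0^2)$. Thus $1-{\rm TV}(h)=E\min(1,e^\ell)+o(1)\to2\Phi(-a_0)$, and (a) applies. □

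For $d\le2$ we use the following radial functions, with a parameter $\rho\to\infty$. If $d=1$, let $\phi(r)=e^{-r/\rho}$. If $d=2$, let
$$\phi(r)=1\ \ (r\le1),\qquad \phi(r)=\frac{1+\log(\rho/r)}{1+\log\rho}\ \ (1\le r\le\rho),\qquad \phi(r)=\frac{e^{1-r/\rho}}{1+\log\rho}\ \ (r\ge\rho).$$
In both cases $|\phi'/\phi|\le1$.

**Lemma A.3**. *Let $d\le2$, $k\to\infty$, $k/B\to0$ and $N\to0$. Let $\mathcal C$ consist of the tables with all $v_b\ge1$ and at least $k$ of the $v_b$ equal to 1. Then $R_{\rm str}(\mathcal C,t_B)\to1$ for every positive sequence $t_B$.*

*Proof.* The integer arrays in $\mathcal L$ form a lattice $\Lambda$, which spans $\mathcal L$ and is invariant under row and column permutations. Fix $h_0\in\Lambda$ with $l'h_0>0$. We have $|\phi'(r)|=e^{-r/\rho}/\rho$ if $d=1$, and $|\phi'(r)|\le Ce^{-r/(2\rho)}/\{(1+r)\log\rho\}$ if $d=2$. Consequently,
$$1\le\sum_{x\in\Lambda}\phi(|x|)^2\le C\rho^d,\qquad \sum_{x\in\Lambda}\{\phi(|x-h_0|)-\phi(|x|)\}^2\le\begin{cases}C/\rho,&d=1,\\ C/\log\rho,&d=2.\end{cases}$$
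Take $\rho^d=cB/k$, with $c$ so small that $n=\lceil2k\sum\phi^2\rceil\le B$.

In $n$ blocks let $e_b=\lambda X_b+V_b$. Here $X_b\in\Lambda$ has probabilities proportional to $\phi^2$, and $V_b$ is independent of it and uniform on the unit sphere of $\mathcal L$. Choose $\lambda>2$ with $\lambda\sqrt d\,l'h_0>2t_B$, and let the other blocks be diffuse.

Among the $n$ blocks, $v_b=1$ if $X_b=0$, and $v_b>1$ otherwise. The number with $X_b=0$ is binomial with mean at least $2k$. So the table lies in $\mathcal C$ with probability tending to one. Adding the $V_b$ cannot increase total variation distance, and the Hellinger bound for product measures gives
$${\rm TV}(\lambda h_0)\le\Big[3k\sum_{x\in\Lambda}\{\phi(|x-h_0|)-\phi(|x|)\}^2\Big]^{1/2}+\frac1B\le CN^{1/2}+\frac1B\to0.$$
Now apply Lemma A.2(a). □

**Proof of Theorem 2**. For $d\le2$, use Lemma A.3 with $k=\lceil(\log B)^{1/2}\rceil$ and $t_B=z$. Its tables lie in $\mathcal D(1/k)$ and have $\mathcal I\ge1$, so the risk tends to 1 for every fixed $\omega$.

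For $d\ge3$, Theorem 1 with $K=\omega^{-1/2}$ gives the upper bound. For the lower bound, let $u=(1+r^2)^{-(d-2)/4}e^{-r/\rho}$. Then $\log u$ is Lipschitz and, in $L^2$ norm,
$$\|\nabla u\|\le\tfrac12(d-2)\|u/r\|+\|u\|/\rho.$$
As $\rho\to\infty$, $\|u\|/\rho$ stays bounded while $\|u/r\|\to\infty$. Given $\gamma>0$, fix $\rho$ with $\|\nabla u\|\le\frac12(1+\gamma)(d-2)\|u/r\|$. Multiply $u$ by a constant so that $\int u^2=B$, and draw all $e_b$ from the fixed density $u^2/B$.

Since $d\ge3$, the variables $1/v_b$ are integrable. Hence $\mathcal I/\|u/r\|^2\to1$ and $\max_b1/(v_b\mathcal I)\to0$ in probability. Put $t=(1+\gamma)z/\|u/r\|$, which tends to zero. With probability tending to one, the table lies in $\mathcal D(\omega)$ and has $z\mathcal I^{-1/2}\le t$. Lemma A.2(b), applied to this subclass, gives the lower bound $2\Phi\{-(1+\gamma)^2z(d-2)/d\}$. Let $\gamma\downarrow0$. □

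**Proof of Theorem 3**. For (b), replace $k$ by $\max\{k,\lceil(\log B)^{1/2}\rceil\}$. This shrinks the class and preserves $N\to0$, so Lemma A.3 applies.

For (a), fix $\gamma>0$, to be sent to zero at the end. When $d\ge3$, put $\nu=d/2-1$ and
$$u_0(r)=r^{-\nu}J_\nu(j_dr)\ \ (r\le1),\qquad u_0(r)=J_\nu(j_d)r^{2-d}\ \ (r\ge1).$$
The identity $\{r^\nu J_\nu(j_dr)\}'=j_dr^\nu J_{\nu-1}(j_dr)$ shows that $u_0$ is positive and continuously differentiable. Bessel's equation and integration by parts give
$$-\Delta u_0=j_d^2u_0\,1_{\{r<1\}},\qquad \int|\nabla u_0|^2=j_d^2\int_{r\le1}u_0^2. \tag{A.6}$$

<u>Step 1</u> (lower bound): We exhibit positive radial functions $u$, with $\log u$ uniformly Lipschitz, such that for large $B$
$$\int_{r\le1}u^2\sim(1+\gamma)k,\qquad \int u^2\le B,\qquad \int|\nabla u|^2\le\{(1+\gamma)^2+o(1)\}d^2N/4. \tag{A.7}$$

(i) If $d=1$, take $u^2=B\phi^2/\rho$ with $\rho=2B/\{(1+\gamma)k\}$. Then $\int u^2=B$ and $\int|\nabla u|^2=B/\rho^2$.

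(ii) If $d=2$, take $u^2=(1+\gamma)k\phi^2/\pi$ with $\rho^2=B/k$. Here $\int\phi^2=o(\rho^2)$ and $\int|\nabla\phi|^2\sim2\pi/\log\rho$.

(iii) If $d\ge3$, take a suitable multiple of $u_0e^{-r/\rho}$ with $\rho$ fixed and large. As $\rho\to\infty$, $\rho^{-2}\int u_0^2e^{-2r/\rho}\to0$, so the ratio of the two integrals in (A.6), computed for this function, tends to $j_d^2$. For fixed $\rho$, $\int u^2=O(k)=o(B)$.

Since $k\to\infty$, multiplying $u$ by $1+o(1)$ rounds $\int u^2$ up to an integer and preserves (A.7). In the setting of Lemma A.2(b), the number of precise non-diffuse blocks is binomial with mean asymptotic to $(1+\gamma)k$. It is therefore at least $k$ with probability tending to one. The lemma, with $t=zN^{-1/2}$, gives the lower bound $2\Phi\{-(1+\gamma)z\}$.

<u>Step 2</u> (upper bound for $d=1$): Identify $\mathcal L$ with the real line through $l$. By (1), the $\varepsilon_b$ are symmetric. Let $\psi(x)$ be $x$ truncated to $[-1-\gamma,1+\gamma]$, and let $T$ be the smallest solution of $\sum_b\psi(\hat\tau_b-T)=0$. Put $t=z\sqrt B/k$, which tends to zero.

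The event $T>\bar\tau+t$ implies $\sum_b\psi(\varepsilon_b-t)\ge0$. Every summand has nonpositive mean, and once $t\le\gamma$ the mean is $-t$ for each precise block. So the sum has mean at most $-z\sqrt B$, variance at most $(1+\gamma)^2B$, and bounded summands. The event thus has probability at most $\Phi\{-z/(1+\gamma)\}+o(1)$. The other tail is treated in the same way.

<u>Step 3</u> (score functions for $d\ge2$): We use $\psi=-\nabla\log u$ for a new smooth positive radial function $u$, so that
$${\rm div}\,\psi=|\psi|^2-\Delta u/u. \tag{A.8}$$
We choose $u$ so that, for large $B$, all tables in $\mathcal E(k)$ satisfy
$$\sum_b(-\Delta u/u)(\varepsilon_b/s)\ge K_0:=\frac{d^2N}{4(1+\gamma)^2}\qquad(s\ge1), \tag{A.9}$$
and (A.1) and (A.2) hold with $s_0=1$ and a fixed $C_0$.

If $d\ge3$, convolve $u_0\{r/(1+\gamma)\}$ with a smooth radial probability density supported on $r\le\gamma$. By (A.6), the resulting $u$ has $-\Delta u\ge0$ everywhere, and $-\Delta u=j_d^2(1+\gamma)^{-2}u$ on $r\le1$. This gives (A.9). By the mean value property, $u$ is a multiple of $r^{2-d}$ for large $r$, and there $\psi=(d-2)x/r^2$. So (A.1) holds with $w=1$. The divergence theorem gives $u'(r)<0$ for $r>0$. Hence ${\rm div}\,\psi$ is positive everywhere, and it equals $(d-2)^2/r^2$ for large $r$. Thus ${\rm div}\,\psi\ge cW$, and (A.2) follows.

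If $d=2$, fix a smooth positive radial function $V$ that equals 1 on $r\le1$ and a multiple of $r^{-3}$ for large $r$. Put
$$M(r)=\int_0^ryV(y)\,dy,\qquad U(r)=\int_0^r\frac{M(y)}y\,dy,$$
and choose $V$ so that $M_\infty=M(\infty)\le(1+\gamma)/2$. Then $\Delta U=V$, $U(r)=M_\infty\log(1+r)+O(1)$, and $|\partial^jU|\le C(1+r)^{-j}$ for $j=1,2,3$. With $\rho=(B/k)^{1/2}\log(B/k)$, define
$$u(r)=C_1+M_\infty\log\rho+U(r/\rho)-U(r).$$
This equals $C_1+M_\infty\log\{(\rho+r)/(1+r)\}+O(1)$, so a fixed $C_1$ ensures that $u\ge1$. Also $|\partial^ju|\le C(1+r)^{-j}$ for $j=1,2,3$, uniformly in $\rho\ge1$. Hence (A.1) holds with $w=u$. Further,
$$-u'(r)=\{M(r)-M(r/\rho)\}/r\ge0,\qquad -\Delta u/u\ge V/u-C\rho^{-2}.$$
The sum in (A.9) is therefore at least $k/u(0)-CB/\rho^2$. Here $k/u(0)\sim N/(2M_\infty)$ and $B/\rho^2=o(N)$, which proves (A.9).

To check (A.2), note that $V\ge c(1+r)^{-3}$. Moreover, $(1+r)^{-2}u^{-2}$ is at most $V/u$ for $r\le1$, at most $C|\psi|^2$ for $1\le r\le\rho/2$, and at most $4\rho^{-2}$ for $r\ge\rho/2$. By (A.8), ${\rm div}\,\psi\ge cW-C\rho^{-2}$. Since $A(s)\ge K_0$ and $B/\rho^2=o(K_0)$, (A.2) follows.

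<u>Step 4</u> (upper bound for $d\ge2$): Run (2) with the $\psi$ of Step 3, stopping after the step at $s=1$. By Lemma A.1, with probability tending to one uniformly over the class,
$$T-\bar\tau=d^{3/2}l'S(1)/A(1)+O(N^{-2/3}).$$
Put $X=\sum_b|\psi(\varepsilon_b)|^2$, which is nonrandom. By (A.8) and (A.9), $A(1)\ge X+K_0$. By (1), the leading term has variance
$$\frac{d^2X}{A(1)^2}\le\frac{d^2X}{(X+K_0)^2}\le\frac{d^2}{4K_0}=\frac{(1+\gamma)^2}N.$$
Its independent centered summands are $O(1/N)$. Thus the maximal probability that $|T-\bar\tau|>zN^{-1/2}$ is at most $2\Phi\{-z/(1+\gamma)\}+o(1)$. Letting $\gamma\downarrow0$ completes the proof. □

**Proof of Theorem 4**. Write $m=PQ$ and $a=(P!Q!)^{1/2}$.

<u>Step 1</u> (upper bound in (a)): We may assume that $\eta>0$. Each assignment within a block has probability $a^{-2}$, so a precise block always has $|\hat\tau_b-\bar\tau|\le a$. Next, cyclic shifts of the rows and columns partition the assignments into sets of size $m$. Within each set every treatment combination visits every unit once, so $\hat\tau_b$ averages to $\bar\tau_b=\bar\tau$. Hence, for every block,
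$${\rm pr}(\hat\tau_b\le\bar\tau)\ge1/m,\qquad {\rm pr}(\hat\tau_b\ge\bar\tau)\ge1/m.$$

Fix a small $\gamma\in(0,\eta)$. Call $x$ a *candidate* if $[x-a,x+a]$ contains at least $(\eta-\gamma)B$ of the $\hat\tau_b$, and each of $(-\infty,x+a]$ and $[x-a,\infty)$ contains at least $\{\eta-\gamma+(1-\eta)/m\}B$ of them. By Chebyshev's inequality, $\bar\tau$ is a candidate with probability tending to one, uniformly over the class.

List the smallest candidate, then the smallest one at least $3a$ to its right, and so on. Suppose the list has $n\ge2$ members. Counting the estimates in the two outer half-lines and the $n-2$ inner intervals, which are disjoint, gives
$$n(\eta-\gamma)+2(1-\eta)/m\le1.$$
For small $\gamma$ this forces $n\le\lfloor\kappa\rfloor$, a bound that also holds when $n=1$. Every candidate is within $3a$ of a listed one. Reporting a uniformly chosen member of the list, or 0 if it is empty, proves the upper bound.

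<u>Step 2</u> (random tables): Fix $p_0q_0$ with $l(p_0q_0)\ne0$, and set all potential outcomes under the other combinations to zero. Given a number $\tau$, a probability $\eta'\in(0,1)$ and a law $H$, generate $m$ numbers with mean $\tau$ independently for each block, as follows.

(i) With probability $\eta'$, take $\tau+\zeta_1,\dots,\tau+\zeta_m$, where $\zeta$ is uniform on the sphere $\{\sum\zeta_i=0,\ \sum\zeta_i^2=m\}$.

(ii) Otherwise, draw $m-2$ numbers from $H$ and one uniformly from $[-L,L]$, independently, and choose the last to make the mean $\tau$.

Divide these numbers by $l(p_0q_0)$ and allot them to the units in random order as the outcomes under $p_0q_0$. Between-block additivity holds, with $\bar\tau=\tau$. Blocks of type (i) have $v_b=1$. Those of type (ii) have $v_b>1$ with probability tending to one as $L\to\infty$.

The data reduce to the $\hat\tau_b$, which are i.i.d. and independent of the permutations. As $L\to\infty$, their common law is within $o(1)$, in total variation, of
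$$\eta'\nu_\tau+(1-\eta')(1-2/m)H+(1-\eta')(2/m)\,{\rm Unif}[-L,L], \tag{A.10}$$
where $\nu_\tau$ is the law of $\tau+\zeta_1$. We let $L$ grow so fast with $B$ that these errors, summed over all blocks, vanish. Put $\beta=\eta'/\{(1-\eta')(1-2/m)\}$.

<u>Step 3</u> (lower bounds): Let $n<\kappa$ be a positive integer. Since $\kappa=1+(1-\eta)(1-2/m)/\eta$, we can choose $\eta'\in(\eta,1)$ with $(n-1)\beta\le1$. Take $\tau_1,\dots,\tau_n$ more than $2t$ apart, and pair $\tau_i$ with
$$H_i=\beta\sum_{i'\ne i}\nu_{\tau_{i'}}+\{1-(n-1)\beta\}\delta_0,$$
where $\delta_0$ is the point mass at zero. The law (A.10) is then the same for all $i$. The events $|T-\tau_i|\le t$ are disjoint, so for some $i$ the success probability is at most $1/n+o(1)$. Since $\eta'>\eta$, the table lies in $\mathcal E(k)$ with probability tending to one. This proves the lower bound in (a).

The same tables lie in $\mathcal D(\omega)$ and have $\mathcal I\ge1$, with probability tending to one. Taking $t=z$, $n$ arbitrarily large and $\eta'$ correspondingly small proves (c).

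For (b), fix $\eta'\in(\eta,1)$ and take $\tau_1=0$ and $\tau_2=3t$. Since $m\ge4$, $\zeta_1$ has a density. So the total variation distance $\epsilon$ between $\nu_{\tau_1}$ and $\nu_{\tau_2}$ satisfies $\beta\epsilon\le1$ for small $t>0$. The Jordan decomposition gives probability laws $H_1^*,H_2^*$ with $\nu_{\tau_1}+\epsilon H_1^*=\nu_{\tau_2}+\epsilon H_2^*$. With $H_i=\beta\epsilon H_i^*+(1-\beta\epsilon)\delta_0$, the two laws (A.10) coincide, and the preceding argument applies with $n=2$. □
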